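# Efficient Patrolling in MDPs with Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study missions with many targets in consumption Markov decision processes (CMDPs). An agent with a bounded battery has to visit each of $k$ sets of states and return to a base, where it can reload, in small expected time. It must never exhaust the battery. The usual reduction to an ordinary MDP is exponential both in $k$ and in the bit length of the capacity. We remove both blow-ups at once. For CMDPs in which every cycle consumes some resource and every action takes positive time, we synthesize a randomized strategy whose expected time is within a factor $O(\log^3(k+1))$ of the optimum. The algorithm runs in time polynomial in the representation of the model, and the strategy respects the given capacity on every run. A known hardness result excludes the factor $\log^{2-\varepsilon}k$ under a standard complexity assumption.

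The method also applies to weighted coverage in an MDP whose horizon is written in binary. There it gives the factor $O(\log^2(k+1))$, up to an additive error of $\varepsilon$ times the total weight.

**Index terms:** consumption Markov decision process, patrolling, resource constraints, approximation algorithms

## I. Introduction

Battery-powered vehicles are often asked to inspect a list of sites over and over. A plan for such a vehicle has to choose the order of the visits and the detours to chargers. In a stochastic environment, both choices depend on what has happened so far.

*Consumption Markov decision processes* (CMDPs) [1], [2] model this setting. Actions have random outcomes and consume a resource, which is restored to full capacity in designated reload states. Blahoudek et al. [1] solve almost-sure reachability and Büchi objectives for CMDPs in polynomial time, although the capacity is written in binary. They use a patrolling vehicle to motivate expected time as a second criterion. They offer two heuristics for a single target set and leave quantitative analysis open.

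As the main result of this paper, we give a polynomial-time algorithm with a guarantee for the full patrolling problem. A *round* starts in a base, visits each of $k$ target sets, and ends in the base. Under the assumption of [1] that every cycle consumes some resource, and with positive action durations, we synthesize a randomized round of expected duration at most
$$64\,\lceil\log_2(k+1)\rceil^2\,\ln(4k)\cdot \mathrm{OPT}$$
(Theorem 2). The target sets are arbitrary and need not contain reload states. The capacity is not enlarged, and the resource is not exhausted on any run. The factor does not depend on the number of states or on the capacity.

### A. Current approaches to missions with many targets

For CMDPs, Cubuktepe, Blahoudek and Topcu [3] minimize the capacity needed to serve many targets, but not the time. For MDPs without a resource, Nawaz and Ornik [4] give an exact algorithm that is exponential in $k$, and a heuristic. Optimizing the cover time of a controlled random walk on a directed graph is PSPACE-complete [5].

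On deterministic graphs, our problem contains the group Steiner tree problem, which is hard to approximate within $\log^{2-\varepsilon}k$ [6]. Chekuri and Pál [7] gave a quasi-polynomial algorithm for walks with submodular rewards. Polynomial-time algorithms, including an $O(\log^2k)$-approximation for group Steiner tree, appeared recently [8]. Rohwedder and Zenklusen [9] treat submodular rewards in MDPs. They work with the MDP unrolled over its horizon, and the corresponding unrolling of a CMDP has exponential size.

Binary budgets are an obstacle even for one target. Exact optimization over a binary horizon is EXPTIME-complete [10]. The approximation schemes of [11], [12] handle binary budgets, but their running time grows with the number of decision stages. In a CMDP, that number can be exponential.

### B. Our approach

The two sources of difficulty interact. Suppose that serving site $i$ from a hub consumes $2^{i-1}$ units. The level needed to finish on the current charge is then different for each of the $2^k$ sets of unserved sites. So the optimal value functions can have exponentially many relevant levels.

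We therefore do not approximate the optimal value function. We describe a strategy by its expected duration $d$ and by the vector $m$ of probabilities of missing the targets, and we minimize the surrogate $d+\|m\|^2$. Its optimum is a single monotone function of the resource level, so polynomially many levels represent it. Its convexity forces the chosen vectors $m$ to change slowly along the runs of any competing strategy, and this yields the approximation factor.

Minimizing the surrogate requires solving single-objective problems on CMDPs almost exactly. For that, we show that an agent can pay for cheap actions in randomized batches, against deposits that cost almost nothing in value.

Several ingredients are borrowed. Rounding values instead of levels is the method of [11], [12]. Randomized batches resemble the randomization of a deadline in [13]. The treatment of reloads is modeled on entrywise perturbation bounds for Markov chains [14] and uses the ellipsoid method with approximate separation [15], [16]. We also use the Frank–Wolfe method [17] and the dyadic argument from the Rademacher–Menshov inequality. Finally, [8] mentions an earlier $O(\log^3k)$ bound for group Steiner tree obtained by "local averaging". That remark prompted the averaging step in Section VI.

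### C. Outline

Section II defines the model and the problem, and Section III collects two facts about rounding. Sections IV and V solve two intermediate problems: optimal stopping between two reloads, and optimal stopping across reloads. Section VI treats weighted targets. Section VII presents the patrolling algorithm.

## II. Preliminaries

### A. Consumption Markov decision processes

**Definition 1 (CMDP).** A CMDP is a tuple $(S,A,\Delta,\gamma,R,\mathit{cap})$. It has finite sets of states $S$ and actions $A$, transition probabilities $\Delta(s,a,t)$, a consumption function $\gamma:S\times A\to\mathbb N$, reload states $R\subseteq S$, and a capacity $\mathit{cap}\ge1$. In addition, each pair $(s,a)$ has an integer *duration* $\tau(s,a)\ge1$.

All numbers are rational and written in binary. As in [1], we consider only *decreasing* CMDPs, in which every cycle contains an action with positive consumption. This assumption is used only in Lemma 1.

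A *configuration* is a pair $(s,l)$ of a state and a resource level $0\le l\le\mathit{cap}$. Action $a$ is affordable if $\gamma(s,a)\le l$. It leads to a random successor $t$, with level $\mathit{cap}$ if $t\in R$ and level $l-\gamma(s,a)$ otherwise. The level in a reload state is thus always $\mathit{cap}$.

Strategies may use memory and randomization. A strategy is *safe* if it plays only affordable actions on all compatible runs. The strategies that we synthesize are *counter controllers*. Such a controller has finitely many modes, observes the state, compares the level with constants, and tosses coins with rational biases.

### B. Objectives and problems

Fix a *base* $b\in R$ and target sets $T_1,\dots,T_k\subseteq S\setminus\{b\}$. Put $L=\lceil\log_2(k+1)\rceil$.

A *mission* from a configuration $x$ is a safe strategy that stops in $b$ with probability 1. It may pass through $b$ before it stops. We write $D(\sigma)$ for the expected duration of a mission $\sigma$, and $q_i(\sigma)$ for the probability that it visits $T_i$.

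A *round* is a mission from $(b,\mathit{cap})$ with $q_i=1$ for all $i$. Let $\mathrm{OPT}$ be the infimum of $D$ over all rounds. Repeating a round forever is safe and almost surely visits every $T_i$ infinitely often.

### C. Viable configurations

For $s\notin R$, let $\mu(s)$ be the least level from which a mission exists. For $s\in R$, put $\mu(s)=0$ if a mission from $s$ exists. In both cases, $\mu(s)=\infty$ if there is no mission.

A configuration $(s,l)$ is *viable* if $l\ge\mu(s)$. An action $a$ is *admissible* in $(s,l)$ if $l-\gamma(s,a)\ge\mu(t)$ for all its successors $t$. Admissible actions are affordable and preserve viability. Conversely, missions use only admissible actions, since every continuation of a mission is a mission.

An admissible action stays admissible at higher levels. Hence a strategy designed for level $l$ can be played from a higher level by pretending that the level is $l$. We refer to this as *monotonicity*.

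The *rescue strategy* plays a uniformly random admissible action until it reaches $b$.

**Lemma 1.** *The vector $\mu$ and an integer $M_0$ with the following properties are computable in polynomial time. From each viable configuration, the rescue strategy has expected duration at most $M_0$. If a round exists, then $\mathrm{OPT}\le2kM_0^2$.*

*Proof.* For a decreasing CMDP, the algorithm of [1, Sec. VI] computes in polynomial time the least initial levels from which a given set can be visited infinitely often, safely and almost surely. Apply it to $\{b\}$ after replacing the actions of $b$ by self-loops of consumption 1. The result is $\mu$, because randomization does not help for almost-sure reachability in the finite MDP of configurations.

Consider a shortest path of admissible actions from a configuration to a set of states. It repeats no reload state. By monotonicity, it repeats no state between two reloads. So it has at most $n_0=(|S|+1)^2$ steps. Let $p_{\min}$ be the least positive transition probability and put
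$$M_0=\lceil n_0\,\tau_{\max}\,(|A|/p_{\min})^{n_0}\rceil .$$
In each block of $n_0$ steps, the rescue strategy reaches $b$ with probability at least $(p_{\min}/|A|)^{n_0}$. This gives the first bound.

If a round exists, each $T_i$ is reachable from $b$ by such a path. Follow the path while the outcomes agree with it, and then use the rescue strategy. One attempt takes expected time at most $2M_0$ and succeeds with probability at least $1/M_0$. This gives the second bound. ∎

### D. Options, legs and trips

**Definition 2 (Option).** An *option* is a tuple $o=(s,l,d,m)$ with $l\ge\mu(s)$ and $m\in[0,1]^k$, together with a strategy. It is *available* in the configurations $(s,l')$ with $l'\ge l$. From each of them, its strategy must be a mission that has expected duration at most $d$ and misses each $T_i$ with probability at most $m_i$.

We write $d(o)$ and $m(o)$ for the last two components. The *rescue options* are $(s,\mu(s),M_0,\mathbf 1)$ for $s\ne b$ with $\mu(s)<\infty$, and $(b,0,0,\mathbf 1)$, which stops at once. A *menu* is a finite set of options that contains the rescue options.

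Given a menu, a *leg* is a strategy that plays admissible actions and almost surely ends by selecting an available option. Its duration $\mathit{dur}$ does not include the execution of that option. A *trip* is defined in the same way, except that it also ends when an action leads to a reload state. Thus every leg is a sequence of trips.

We use one standard fact [18]. Consider a finite MDP with terminal payoffs in which stopping is always possible and playing forever has infinite cost. Its optimal values satisfy Bellman's equations. They are attained by a memoryless strategy that stops almost surely, and linear programming computes it.

## III. Rounding values

For $\eta,\zeta\in(0,\frac12]$, consider the map
$$\rho(z)=z+\eta|z|+\zeta .$$
It is strictly increasing and convex, and $\rho(d+z)\le(1+\eta)d+\rho(z)$ for $d\ge0$.

Let $M\ge1$. A *chain* is a sequence in $[-M,M]$ in which each term exceeds $\rho$ of the previous one. Along a chain, terms below $-\zeta$ shrink geometrically in absolute value, terms above $\zeta$ grow geometrically, and at most three terms lie in between. So chains have length at most some $\nu(\rho,M)=O(\eta^{-1}\log(M/\zeta))$.

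**Lemma 2.** *Let $F:I\to[-M,M]$ be non-increasing on an interval $I$ of levels.*

*(a) $I$ splits into at most $\nu(\rho,M)$ intervals such that $F(l')\le\rho(F(l))$ whenever $l$ and $l'$ lie in the same interval.*

*(b) Suppose that we can evaluate a function $\hat F$ with $F\le\hat F\le\rho\circ F$. With $O(\nu(\rho,M)\log(2\mathit{cap}))$ evaluations, we can find a set of probe levels such that every $l\in I$ has a probe $l'\le l$ with $\hat F(l')\le\rho^3(F(l))$.*

*Proof.* (a) Scan $I$ upward. Open a new interval when $\rho(F(l))$ drops below the value of $F$ at the left end of the current interval. The values at the left ends, read backward, form a chain.

(b) Probe both ends of $I$. Recursively bisect an interval $[l_1,l_2]$ and probe its midpoint whenever $l_2-l_1\ge2$ and $\hat F(l_1)>\rho^2(\hat F(l_2))$. A level $l$ that is not a probe lies inside an interval with
$$\hat F(l_1)\le\rho^2(\hat F(l_2))\le\rho^3(F(l)).$$
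Every bisected interval satisfies $F(l_1)>\rho(F(l_2))$. So the intervals bisected at one depth of the recursion yield a chain, and there are at most $\nu(\rho,M)$ of them. ∎

In a stopping problem with time weight $\alpha\ge1$ and terminal payoff $z$, put
$$\mathrm{Val}(\alpha,z)=\inf_\sigma\mathbb E_\sigma[\alpha\cdot\mathit{dur}+z(\mathit{end})].$$
To *inflate* the data $(\alpha,z)$ by $\rho$ means to replace them with $((1+\eta)\alpha,\rho\circ z)$. Inflation never decreases the value.

**Lemma 3.** *(a) We have $\rho(\mathrm{Val}(\alpha,z))\le\mathrm{Val}((1+\eta)\alpha,\rho\circ z)$.*

*(b) If $\prod_i(1+\eta_i)\le1+\kappa\le2$, then the composition of the maps with parameters $(\eta_i,\zeta_i)$ is at most $z+\kappa|z|+2\sum_i\zeta_i$.*

*Proof.* (a) Apply Jensen's inequality and the bound on $\rho(d+z)$ to each strategy.

(b) Without the terms $\zeta_i$, the composition multiplies positive numbers by at most $1+\kappa$. It multiplies negative numbers by $\prod(1-\eta_i)\ge1-\kappa$. The later maps magnify each term $\zeta_i$ by at most $1+\kappa$. ∎

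## IV. Stopping between two reloads

In this section, we fix a menu, a viable configuration $x$, an integer $M\ge1$, and tolerances $\kappa,\xi\in(0,\frac12]$. The *ends* of a trip are the options and the viable reload states. Each end $y$ has a payoff $z(y)\in[-M,M]$. We allow a trip to start in a pair $(s,l)$ with $s\in R$ and $l<\mathit{cap}$. This describes an agent that ignores part of its charge.

A trip can have exponentially many steps, so we cannot afford a rounding error in each step. We first reduce the number of steps in which the level changes.

### A. Paying in batches

We choose the following parameters, in this order:

- $J=\lceil\log_2(\mathit{cap}+1)\rceil$;
- the map $\rho_1$ with $\eta=\kappa/(4J)$ and $\zeta=\xi/(8J)$, and $\nu_1=|S|\cdot\nu(\rho_1,2M)$;
- the least integer $\lambda$ with $8MJ2^{-\lambda}\le\xi/2$;
- $B=60\lambda\nu_1$, $K=15B\nu_1$ and $J'=J(K+1)$;
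- the map $\rho_2$ with $\eta=\kappa/(12J')$ and $\zeta=\xi/(24J')$.

All the integers in this list are polynomial in $|S|$, $\log\mathit{cap}$, $1/\kappa$ and $\log(M/\xi)$.

The *batch system* has states $(s,l,j,c)$. Here $l\ge\mu(s)$ is a *nominal level*, $j\in\{0,\dots,J-1\}$ is a *phase*, and $c\in\{0,\dots,K\}$ counts the positive charges in this phase. It starts in $(x,0,0)$. With $\delta=2^j$, it has three kinds of moves.

1. **Stop.** Select an option available in $(s,l)$.
2. **Deposit.** If $j+1<J$ and $l-2B\delta\ge\mu(s)$, move to $(s,l-2B\delta,j+1,0)$. This takes no time.
3. **Act.** If $c<K$, play an action $a$. Its *charge* $g$ equals $\gamma(s,a)$ if $\gamma(s,a)\ge\delta$. Otherwise, an independent coin sets $g=\delta$ with probability $\gamma(s,a)/\delta$, and $g=0$ with the remaining probability. The action is allowed only if $l-g\ge\mu(t)$ for all possible charges $g$ and successors $t$. If the successor $t$ is a reload state, the trip ends. If not, the state becomes $t$, the nominal level becomes $l-g$, and $c$ increases by one if $g>0$.

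The *discrepancy* of a phase is the sum of $g-\gamma$ over its actions so far. The phase *fails* if its discrepancy ever reaches $B\delta$ in absolute value. In phase 0, the discrepancy is always zero.

**Lemma 4.** *Under any strategy in the batch system, some phase fails with probability at most $2Je^{-\lambda}$.*

*Proof.* Consider the actions with $\gamma<\delta$ in one phase. Let $X$ count their positive charges, and let $Y$ be the sum of their values $\gamma/\delta$. The discrepancy is $\delta(X-Y)$, and $X\le K$. For every real $t$, the process $\exp(tX-(e^t-1)Y)$ is a nonnegative supermartingale.

Put $\theta=B/(2K)\le\frac12$. If $X-Y\ge B$, then $Y\le K$, and the exponent for $t=\theta$ is at least $\theta B-\theta^2K$. If $Y-X\ge B$, the exponent for $t=-\theta$ is at least
$$(\theta-\theta^2/2)(X+B)-\theta X\ge\theta B-\theta^2K.$$
Since $\theta B-\theta^2K=B^2/(4K)=\lambda$, Ville's maximal inequality bounds the probability of each event by $e^{-\lambda}$. ∎

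The next lemma shows that deposits can be timed so that they cost almost nothing. Let $(\alpha,z')$ be the data $(1,z)$ inflated $3J'$ times by $\rho_2$. Let $U_n(s,l)$ be the optimal value of a trip in the CMDP for the data $(\alpha,z')$ inflated $n\le J$ more times by $\rho_1$. By Lemma 3(b), all these payoffs and values lie in $[-2M,2M]$, and
$$U_J(x)\le\inf_\sigma\mathbb E_\sigma\big[(1+\kappa)\mathit{dur}+z(\mathit{end})+\kappa|z(\mathit{end})|\big]+\xi/2. \tag{1}$$

**Lemma 5.** *The value of the batch system for the data $(\alpha,z')$ is at most $U_J(x)+\xi/2$.*

*Proof.* **The strategy.** We maintain a *shadow level* $l^*$. It starts equal to $l$ and decreases by the true consumption of each action.

In phase $j$, put $n=J-j$. For each state $s$, split the levels $[\mu(s),\mathit{cap}]$ by Lemma 2(a), applied to $U_{n-1}(s,\cdot)$ and $\rho_1$. If $l^*$ is at least $6B\delta$ above the left end of its interval, the strategy pays the deposit and lowers $l^*$ by $6B\delta$. Otherwise, it makes the move of an optimal memoryless strategy for $U_n$ in $(s,l^*)$. If a phase fails, it selects a rescue option.

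**The moves are allowed.** In phase 0 we have $l=l^*$ and $g=\gamma$. Entering a later phase with unit $\delta$ raises $l-l^*$ by $2B\delta$. Until that phase fails, we therefore have $l-l^*\ge B\delta\ge\delta$. Since $g\le\gamma+\delta$, every action admissible at $l^*$ meets the level condition at $l$. The same holds for options and deposits. A deposit is paid only if $6B\delta\le\mathit{cap}<2^J$, which implies $j+1<J$.

It remains to check that $c<K$. Each action of the phase is played with $l^*$ in the lowest $6B\delta$ levels of one of at most $\nu_1$ intervals. The shadow level never increases. So each such window accounts for at most $6B$ actions with $\gamma\ge\delta$, and its other actions consume at most $(6B+1)\delta$ in total. Before a failure, this gives
$$c\le6B\nu_1+(6B+1)\nu_1+B<K.$$

**The value.** Consider $\alpha$ times the elapsed time, plus $U_{J-j}(s,l^*)$. Bellman's equations show that actions do not increase this quantity in expectation. Deposits do not increase it either, because Lemmas 2(a) and 3(a) give
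$$U_{n-1}(s,l^*-6B\delta)\le\rho_1(U_{n-1}(s,l^*))\le U_n(s,l^*).$$
So it is a supermartingale. As the values $U_n$ are bounded, the expected duration is finite. At a regular end, the payoff $z'$ is at most its inflated version. A failure adds at most $4M$, which contributes at most $8MJe^{-\lambda}\le\xi/2$ by Lemma 4. ∎

### B. Solving the batch system

Call a pair $(j,c)$ a *stage*, and order the $J'$ stages lexicographically. The nominal level changes only on a move to a later stage. We process the stages backward and compute, for each of them, a step function $G(s,l)$ that is non-increasing in $l$.

Fix a stage and a level $l$. Treat a move to a later stage as an end whose payoff is given by the function $G$ of that stage. What remains is a stopping problem with at most $|S|$ states. Let $F(s,l)$ be its optimal value for the data $(1,z)$. It is computable by linear programming, lies in $[-M,M]$, and is non-increasing in $l$.

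For each $s$, apply Lemma 2(b) with $\hat F=F(s,\cdot)$ and $\rho_2$. Let $G(s,l)$ be the least value $F(s,l')$ over the probes $l'\le l$.

The *ideal trip* is the following strategy in the batch system. On entering a stage, it lowers the nominal level to the minimizing probe. It then plays the optimal memoryless strategy computed for that probe. It induces a Markov chain of polynomial size, whose expected costs are exactly the values $G$.

**Proposition 1.** *The ideal trip, its expected duration $d$, and the distribution $\pi$ of its end are computable in time polynomial in the input size, $1/\kappa$ and $\log(M/\xi)$. Moreover:*

*(a) With the infimum taken over all trips from $x$,*
$$d+\sum_y\pi(y)z(y)\le\inf_\sigma\mathbb E_\sigma\big[(1+\kappa)\mathit{dur}+z(\mathit{end})+\kappa|z(\mathit{end})|\big]+\xi .$$

*(b) There is a counter controller that, from $x$ or from a higher level, plays only admissible actions and follows the ideal trip, except that with probability at most $\xi$ it breaks off and selects a rescue option.*

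*(c) The bit length of $(d,\pi)$ has a polynomial bound that depends on $z$ only through $M$.*

*Proof.* **Complexity.** The number of probes is bounded independently of $z$. So are the size and the transition probabilities of the Markov chain. Cramer's rule gives (c). It also shows that the values $G$ have polynomial bit length, so all the linear programs have polynomial size.

**Correctness.** Let $V_n$ be the value function of the batch system for $(1,z)$ inflated $n$ times by $\rho_2$. We claim that $G\le V_{3r}$ in the $r$-th stage from the end. If the claim holds for the later stages, then $F\le V_{3r-3}$. Lemmas 2(b) and 3(a) then give $G\le\rho_2^3\circ F\le V_{3r}$. So the ideal trip costs at most $V_{3J'}$, and (a) follows from Lemma 5 and (1).

For (b), the controller simulates the ideal trip and breaks off as soon as the true level is below the nominal one. Every action that it plays is admissible at the nominal level, and hence at the true level. In particular, the configuration is still viable when it breaks off.

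The true level exceeds the nominal one by at least the sum of the deposits and the discrepancies. Each phase with unit $\delta>1$ begins with a deposit of $B\delta$. So the controller breaks off only if a phase fails, and Lemma 4 applies. ∎

## V. Stopping across reloads

A leg can consist of exponentially many trips. We show that the errors of Proposition 1 nevertheless add up only once per reload state, provided that payoffs are measured relative to the start of each trip.

**Proposition 2.** *Given a menu with prices $h(o)\ge0$, a viable configuration $x$, and $\varepsilon\in(0,1]$, we can compute a leg and numbers $d$ and $\pi(o)$ in time polynomial in the input size and $1/\varepsilon$. From $x$ or from a higher level, the leg has expected duration at most $d$ and selects each $o$ with probability at most $\pi(o)$. Moreover,*
$$d+\sum_o\pi(o)h(o)\le(1+\varepsilon)\,v^*+\varepsilon,$$
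*where $v^*$ is the infimum of $\mathbb E[\mathit{dur}+h(\mathit{end})]$ over the legs from $x$.*

*Proof.* Let the integer $M\ge1$ bound the prices. Let $Q$ consist of the viable reload states and of an extra node $r_0$ that stands for $x$. Put
$$n=|Q|,\quad \kappa=\frac{\varepsilon}{20n},\quad \xi=\frac{\varepsilon}{20|S|(M+1)^2},\quad \beta=\frac{1+\kappa}{1-\kappa}.$$

**A test for candidate values.** Let $u\in[0,M]^Q$, and extend it to options by $u(o)=h(o)$. For each $r\in Q$, apply Proposition 1 from $r$ with the payoffs $z(y)=u(y)-u(r)$. The resulting pair $(d,\pi)$ defines the linear inequality
$$u(r)\le d+\sum_y\pi(y)u(y). \tag{2}$$
We *accept* $u$ if it satisfies these $n$ inequalities. We claim that an accepted vector satisfies
$$u(r_0)\le\beta^n\big((1+\xi)v^*+\xi\big). \tag{3}$$

Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$ whose slope starts at 1 and is multiplied by $\beta$ at each distinct value $u(r)$, $r\in Q$. Then $t\le\varphi(t)\le\beta^nt$ for $t\ge0$. Let $a_r\le\beta^{n-1}$ be its left slope at $u(r)$. Treating the two signs of $z=u(y)-u(r)$ separately, convexity gives
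$$\varphi(u(y))-\varphi(u(r))\ge\frac{a_r}{1-\kappa}\,(z+\kappa|z|).$$
Since $u$ is accepted, Proposition 1(a) shows that every trip from $r$ satisfies $\mathbb E[(1+\kappa)\mathit{dur}+z+\kappa|z|]\ge-\xi$. Hence every such trip satisfies
$$\varphi(u(r))\le\mathbb E\big[\beta^n(\mathit{dur}+\xi)+\varphi(u(\mathit{end}))\big].$$
Sum this inequality over the trips of a leg with finite expected duration. There are at most $\mathit{dur}+1$ trips, since each but the last takes a step. This proves (3).

**Finding the trips.** For a threshold $t$, run the ellipsoid method on $\{u\in[0,M]^Q:u(r_0)\ge t\}$, with our test as the separation routine. By Proposition 1(c), all possible inequalities (2) have polynomially bounded bit length. So in polynomial time, the method either finds an accepted vector or produces a list of inequalities (2) that has no solution in this set [15, Ch. 6], [16].

In the second case, form a stopping problem on $Q$. Its actions are the ideal trips in the list and the rescue options. Its optimal value vector lies in $[0,M]^Q$ and satisfies every inequality in the list. Its value at $r_0$ is therefore less than $t$.

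Bisect on $t\in[0,M+1]$. Keep a lower end that is 0 or has an accepted vector, and an upper end that has a list. Stop when the two ends differ by at most $\varepsilon/4$. By (3), an optimal strategy for the last list has ideal cost at most
$$\beta^n\big((1+\xi)v^*+\xi\big)+\varepsilon/4\le(1+\varepsilon)v^*+\varepsilon/2 .$$
Linear equations give its expected duration $d$ and the distribution $\pi$ of its selected option.

**Execution.** Run this strategy with the controllers of Proposition 1(b). Its ideal cost is at most $M$, so it makes at most $M+1$ trips in expectation. It thus breaks off with probability at most $f=\xi(M+1)$. Breaking off only shortens the leg. Add $f$ to $\pi(o)$ for every rescue option $o$. The bounds on the real leg then hold, and the cost grows by at most $|S|Mf\le\varepsilon/2$. ∎

## VI. Collecting weighted targets

We now fix weights $w_i\ge0$ with total $W\ge1$. Write $\langle m,m'\rangle=\sum_iw_im_im'_i$ and $\|m\|^2=\langle m,m\rangle$. The *loss* of a pair $(d,m)$, or of an option with these components, is
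$$\Lambda(d,m)=W+d+\|m\|^2 .$$
The term $W$ only serves to make all errors multiplicative.

We build menus $\mathcal O_0\subseteq\mathcal O_1\subseteq\dots\subseteq\mathcal O_N$, where $N=2^L>k$ and $\mathcal O_0$ consists of the rescue options. A new option in $\mathcal O_j$ plays a leg and continues with an option from $\mathcal O_{j-1}$.

### A. Averaging legs

For a viable $x=(s,l)$, let $\mathcal P_j(x)$ be the set of pairs $(d,m)$ with $m\in[0,1]^k$ for which some leg from $x$, selecting an option $o'\in\mathcal O_{j-1}$, satisfies the following conditions:

- $d\ge\mathbb E[\mathit{dur}+d(o')]$;
- $m_i\ge\mathbb E[m_i(o')]$ if $s\notin T_i$;
- $m_i=0$ if $s\in T_i$.

Each such pair describes an option available in $x$. The set $\mathcal P_j(x)$ is convex, since we may randomize between legs. By monotonicity, it grows with $l$. Hence $\Lambda_j(x)=\inf_{\mathcal P_j(x)}\Lambda$ is non-increasing in $l$. It lies in $[W,M_0+2W]$.

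**Lemma 6.** *For $\theta\in(0,\frac12]$, we can compute a pair in $\mathcal P_j(x)$ with loss at most $(1+\theta)\Lambda_j(x)$, together with its strategy. The time is polynomial in the input size, the size of $\mathcal O_{j-1}$, and $1/\theta$.*

*Proof.* Write $\Lambda^*=\Lambda_j(x)$. Start from the pair $p_0\in\mathcal P_j(x)$ given by a rescue option.

In step $t$, let $p_{t-1}=(d,m)$. Apply Proposition 2 with accuracy $\theta/8$ and the prices $h(o)=d(o)+2\langle m,m(o)\rangle$. From its output $(\hat d,\pi)$, form
$$d'=\hat d+\sum_o\pi(o)d(o),\qquad m'_i=\min\Big(1,\sum_o\pi(o)m_i(o)\Big).$$
Reset $m'_i$ to 0 if $s\in T_i$. Round all components up to multiples of $1/\lceil12/\theta\rceil$. Then $(d',m')\in\mathcal P_j(x)$, and we put $p_t=(1-\frac1t)p_{t-1}+\frac1t(d',m')$.

Every pair $(d^*,m^*)$ satisfies $d^*+2\langle m,m^*\rangle\le\Lambda(d^*,m^*)-W+\|m\|^2$. So the optimum in Proposition 2 is at most $\Lambda^*-W+\|m\|^2\le\Lambda^*$. Its error and the rounding each add at most $\theta\Lambda^*/4$. Therefore
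$$W+d'+2\langle m,m'\rangle-\|m\|^2\le(1+\theta/2)\Lambda^* .$$
Expanding the square in $\Lambda(p_t)$ and using $\|m'-m\|^2\le W$, we get
$$t\Lambda(p_t)\le(t-1)\Lambda(p_{t-1})+(1+\theta/2)\Lambda^*+W/t .$$
Summing gives $\Lambda(p_t)\le(1+\theta/2)\Lambda^*+2W/\sqrt t$. So $t=\lceil16/\theta^2\rceil$ steps suffice. The strategy chooses one of the $t$ legs uniformly at random. ∎

**Algorithm 1: Collecting weighted targets**

*Input:* a viable configuration $x_0$, the weights $w$, and $\varepsilon\in(0,1]$.

1. Put $\eta=\varepsilon/(8N)$ and $\theta=\eta/14$. Let $\rho$ have both parameters equal to $\theta$.
2. For $j=1,\dots,N$, start with $\mathcal O_j=\mathcal O_{j-1}$. For each state $s$ with $\mu(s)<\infty$:
   - apply Lemma 2(b) to $\Lambda_j(s,\cdot)$ on the viable levels, with Lemma 6 as $\hat F$ (for $s\in R$, the only level is $\mathit{cap}$);
   - add the options computed at the probes to $\mathcal O_j$.
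3. For a viable $x$, let $o_j(x)$ be an option of least loss among those added in iteration $j$ and available in $x$. Return $o_N(x_0)$.

Losses are at least 1, so $\rho^3$ multiplies them by at most $(1+2\theta)^3\le1+\eta$. Thus, for every viable $x$, the pair of $o_j(x)$ lies in $\mathcal P_j(x)$ and
$$\Lambda(o_j(x))\le(1+\eta)\Lambda_j(x). \tag{4}$$

### B. Comparison with an arbitrary mission

The next lemma says that a leg leading to a very different vector $m$ must have a much larger loss. It holds in all viable configurations, although the algorithm has examined only polynomially many of them.

**Lemma 7.** *Let $o=o_j(x)$. Every leg from $x$ that selects an option $o'\in\mathcal O_{j-1}$ satisfies*
$$\Lambda(o)+\tfrac12\,\mathbb E\|m(o')-m(o)\|^2\le(1+2\eta)\,\mathbb E[\mathit{dur}+\Lambda(o')].$$

*Proof.* We may assume that the expected duration is finite. Let $s$ be the state of $x$. Let $\tilde m$ be $m(o')$ with the coordinates $i$ such that $s\in T_i$ set to zero. The pair $\bar p=(\mathbb E[\mathit{dur}+d(o')],\mathbb E\tilde m)$ lies in $\mathcal P_j(x)$. So does the midpoint of $\bar p$ and the pair of $o$. Hence
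$$\Lambda_j(x)\le\tfrac12\Lambda(o)+\tfrac12\Lambda(\bar p)-\tfrac14\|\mathbb E\tilde m-m(o)\|^2 .$$
With (4) and $\Lambda_j(x)\le\Lambda(\bar p)$, this gives
$$\Lambda(o)+\tfrac12\|\mathbb E\tilde m-m(o)\|^2\le(1+2\eta)\Lambda(\bar p).$$

Put $e=\mathbb E\|\tilde m-\mathbb E\tilde m\|^2+\mathbb E\|m(o')-\tilde m\|^2\ge0$. Since $m(o)$ vanishes on the zeroed coordinates,
$$\mathbb E\|m(o')-m(o)\|^2=\|\mathbb E\tilde m-m(o)\|^2+e .$$
Also $\mathbb E[\mathit{dur}+\Lambda(o')]=\Lambda(\bar p)+e$. The lemma follows. ∎

**Theorem 1.** *For a decreasing CMDP, a viable configuration $x_0$, and weights with $W\ge1$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns an option available in $x_0$ whose pair $(d,m)$ satisfies*
$$d+\|m\|^2\le(1+\varepsilon)\big(D(\sigma)+W\big)-\frac1{2L^2}\sum_iw_i\,q_i(\sigma)$$
*for every mission $\sigma$ from $x_0$. The strategy of this option is a counter controller of polynomial size.*

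*Proof.* **Complexity.** By Lemma 2(b), the number of options added in one iteration has a polynomial bound that does not depend on the previous menu. The rounding in Lemma 6 gives such a bound for their bit lengths. Each option stores polynomially many legs, which refer to earlier options by pointers.

**Correctness.** Let $\sigma$ have finite expected duration $D$. For $0\le n\le N$, let $t_n$ be the first time at which $\sigma$ has visited at least $n$ target sets or stops. Let $X_n$ be the configuration at that time. Since $N>k$, the mission stops at $t_N$.

Put $O_n=o_{N-n}(X_n)$ for $n<N$, and let $O_N$ be the option that stops in $b$. Write $m^n=m(O_n)$. Then $m^N=\mathbf 1$ and $\Lambda(O_N)=2W$.

Let $n<n'$, and condition on the history up to $t_n$. Following $\sigma$ until $t_{n'}$ and then selecting $O_{n'}$ is a leg from $X_n$ with the menu $\mathcal O_{N-n-1}$. By Lemma 7,
$$\mathbb E\Lambda(O_n)+\tfrac12\mathbb E\|m^{n'}-m^n\|^2\le(1+2\eta)\,\mathbb E\big[t_{n'}-t_n+\Lambda(O_{n'})\big].$$

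For $0\le r<L$, cut $[0,N]$ into consecutive blocks of length $2^r$. Let $Z_r$ be the sum of $\|m^{n'}-m^n\|^2$ over these blocks $[n,n']$. Chain the last inequality over the blocks. As $(1+2\eta)^N\le1+\varepsilon/2$, we obtain
$$\Lambda(O_0)+\tfrac12\mathbb EZ_r\le(1+\varepsilon/2)(D+2W). \tag{5}$$

Suppose that a run visits $T_i$. Its first visit occurs at some time $t_n$ with $1\le n\le k$. Then $m^n_i=0$, while $m^N_i=1$. The binary expansion of $N-n$ splits $[n,N]$ into at most $L$ of our blocks. By the Cauchy–Schwarz inequality, the squared increments of coordinate $i$ over these blocks sum to at least $1/L$. Therefore
$$\sum_{r<L}\mathbb EZ_r\ge\frac1L\sum_iw_i\,q_i(\sigma).$$
Average (5) over $r$ and subtract $W$ from both sides. ∎

Theorem 1 also applies to ordinary MDPs with a long horizon.

**Corollary 1.** *Consider an MDP with an initial state, a horizon $H\ge1$ written in binary, and $k$ target sets with nonnegative weights of total $W>0$. Let $C^*$ be the largest expected weight of the sets visited within $H$ steps. In time polynomial in the input size and $1/\varepsilon$, we can compute a randomized strategy that achieves at least $C^*/(4L^2)-\varepsilon W$.*

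*Proof.* Let every action consume one unit, and put $\mathit{cap}=H$. Add an absorbing base $b$ as the only reload state. Add an action that moves from every original state to $b$ and consumes nothing. With unit durations, each strategy for the horizon $H$ gives a mission of duration $H+1$. Conversely, missions visit targets only within the first $H$ steps.

Scale the weights so that $W=(H+1)/\varepsilon$. Since $m_i^2\ge1-2(1-m_i)$, Theorem 1 gives
$$2\sum_iw_i(1-m_i)\ge C^*/(2L^2)-3\varepsilon W .$$
Use $\varepsilon/2$ in place of $\varepsilon$. ∎

## VII. Patrolling: visiting all targets

We obtain a round by concatenating missions. Each new mission weighs a target by our bound on the probability that the previous missions have all missed it.

**Algorithm 2: Synthesizing a round**

For each guess $\bar D=1,2,4,\dots$ up to $4kM_0^2$:

1. Put $W=8L^2\bar D$, $\varepsilon=1/(8L^2+1)$ and $v=\mathbf 1$. Start an empty list of missions.
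2. While $\sum_iv_i>\frac12$:
   - run Algorithm 1 from $(b,\mathit{cap})$ with $w_i=Wv_i/\sum_{i'}v_{i'}$, obtaining a pair $(d,m)$;
   - if $d+\|m\|^2>W-2\bar D$, abandon this guess;
   - otherwise, append the mission to the list and replace each $v_i$ with $v_im_i$.
3. Return the strategy that executes the whole list repeatedly, until one execution has visited all target sets.

If all guesses are abandoned, report that no round exists.

**Theorem 2.** *Consider a decreasing CMDP with positive integer durations, a base $b\in R$, and target sets $T_1,\dots,T_k\subseteq S\setminus\{b\}$. Algorithm 2 is deterministic and runs in time polynomial in the representation of this input. It either reports correctly that no round exists, or returns a round of expected duration at most*
$$64\,L^2\ln(4k)\cdot\mathrm{OPT}.$$
*The round is a counter controller of polynomial size with $k$ additional bits of memory. It does not exhaust the resource on any run.*

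*Proof.* **Progress.** Suppose that a pair $(d,m)$ passes the test. Put $a=(d+2\bar D)/(2W)$, so that $1/(8L^2)\le a\le\frac12$. From $m_i^2\ge2m_i-1$ we get $\sum_iw_im_i\le(1-a)W$. So the iteration multiplies $\sum_iv_i$ by at most $e^{-a}$.

This sum starts at $k$ and exceeds $\frac12$ before the last iteration. The values $a$ of one guess therefore total at most $\ln(2k)+\frac12\le\ln(4k)$.

**Complexity.** It follows that each guess takes $O(L^2\ln(4k))$ iterations. The numbers $v_i$ are products of that many numbers of polynomial bit length. There are polynomially many guesses, and Theorem 1 bounds the time of each iteration.

**Correctness.** Suppose that a guess is not abandoned. One execution of its list has expected duration at most $2W\ln(4k)$. Each mission starts afresh in $(b,\mathit{cap})$, so an execution misses $T_i$ with probability at most $v_i$. It thus visits all sets with probability at least $\frac12$. By Wald's identity, the returned strategy is a round of expected duration at most
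$$4W\ln(4k)=32L^2\ln(4k)\,\bar D .$$
It plays only admissible actions, and so it is safe.

Now suppose that a round exists and that $\bar D\ge\mathrm{OPT}$. Apply Theorem 1 to rounds whose expected duration approaches $\mathrm{OPT}$. In every iteration,
$$d+\|m\|^2\le(1+\varepsilon)(\bar D+W)-\frac W{2L^2}=W-2\bar D .$$
So this guess is not abandoned. By Lemma 1 we have $1\le\mathrm{OPT}\le2kM_0^2$. Hence the algorithm stops at some $\bar D<2\,\mathrm{OPT}$. ∎

**Remark.** A polylogarithmic loss is unavoidable. In the group Steiner tree problem on a rooted tree, we seek the lightest subtree that contains the root and meets each of $k$ groups. Make every vertex a reload state, and use the edge weights, scaled and rounded to positive integers, as durations. The optimal round then takes twice the weight of the optimal subtree. For every fixed $\varepsilon>0$, this problem has no polynomial-time $\log^{2-\varepsilon}k$-approximation unless NP has quasi-polynomial Las Vegas algorithms [6].

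## VIII. Conclusion & future work

We showed that expected-time patrolling in decreasing CMDPs can be approximated within $O(\log^3(k+1))$ in time polynomial in the representation of the model. The algorithm enumerates neither the resource levels nor the subsets of targets, and the resource constraint holds exactly.

The result has two limitations. The factor is about one logarithm above both the lower bound and the best factor known for undirected deterministic graphs [8]. The polynomials have high degree, and we have not implemented the algorithms. Besides improving these points, it would be interesting to obtain deterministic controllers of polynomial size and to extend Theorem 1 from coverage to general submodular rewards.

## References

[1] F. Blahoudek, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Efficient strategy synthesis for MDPs with resource constraints," arXiv:2105.02099, 2021.

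[2] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Qualitative controller synthesis for consumption Markov decision processes," in *Proc. CAV*, 2020.

[3] M. Cubuktepe, F. Blahoudek, and U. Topcu, "Polynomial-time algorithms for multi-agent minimal-capacity planning," arXiv:2105.01225, 2021.

[4] F. Nawaz and M. Ornik, "Multi-agent, multi-target path planning in Markov decision processes," arXiv:2205.15841, 2022.

[5] J. Haslegrave, T. Sauerwald, and J. Sylvester, "Time dependent biased random walks," arXiv:2006.02475, 2020.

[6] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. STOC*, 2003.

[7] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. FOCS*, 2005.

[8] "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[9] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

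[10] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, 2014.

[12] J. McMahan, "Deterministic policies for constrained reinforcement learning in polynomial time," arXiv:2405.14183, 2024.

[13] P. Carr, "Randomization and the American put," *Rev. Financial Studies*, vol. 11, 1998.

[14] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, vol. 20, 2002.

[17] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

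[18] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, 1991.
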